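# A Non-Monotone Adjustable BFGS Trust Region Algorithm Can Cycle Among the Minimizers of a Polynomial from an Open Set of Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian and Hua proved that the gradients tend to zero in a BFGS trust region algorithm with an adjustable radius and an averaged non-monotone test. We show that this cannot be improved to convergence of the iterates. For every positive lower bound $\eta$ on the averaging weights, we construct a coercive polynomial in two variables and an open set of starting points with the following property. With the quasi-Newton direction in its radius rule, the algorithm satisfies all their hypotheses, yet it cycles forever among isolated global minimizers. An explicit polynomial in one variable gives the same failure for every direction rule, from a specially chosen starting point. In both examples the ratio of step length to gradient norm grows like $\eta^{-k}$. For the constant weight $\eta$ this is the exact threshold: on Kurdyka–Łojasiewicz functions, bounded iterates converge under the angle condition whenever this ratio grows uniformly at a smaller geometric rate.

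**Keywords:** unconstrained optimization; trust region; non-monotone strategy; BFGS update; convergence of iterates; counterexample.

## INTRODUCTION

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a smooth function $f$, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a matrix $B_k$ and a radius $\Delta_k$, a trust region method takes as its trial step $d_k$ a solution of

$$\min\ g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2}$$

Shi and Guo [1] compute $\Delta_k$ afresh from $g_k$ and $B_k$ at each iteration. Gu and Mo [2], using an average like that of Zhang and Hager [3], compare the trial value with

$$D_0=f_0,\qquad D_k=\eta_kD_{k-1}+(1-\eta_k)f_k. \tag{3}$$

The step is accepted when

$$D_k-f(x_k+d_k)\ge\mu\,\mathrm{Pred}_k,\qquad \mathrm{Pred}_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k. \tag{4}$$

Lian and Hua [4] combined these two devices with BFGS matrices and proved that $g_k\to0$.

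There are two reasons to expect that bounded iterates of their algorithm also converge when $f$ is analytic. First, the Shi–Guo radius forces $\mathrm{Pred}_k\ge c\|g_k\|\|d_k\|$, however small $B_k$ is. In the monotone case this gives the strong descent condition under which Absil, Mahony and Andrews [5] proved convergence. Second, Qian, Tao, Pan and Qi [6] and Kanzow and Lehmann [7] proved convergence of averaged non-monotone methods on Kurdyka–Łojasiewicz (KL) functions, a class that contains all analytic functions. Their methods have a decrease of at least $c\|d_k\|^2$. We show that the two results cannot be merged. With any fixed positive weight, convergence can fail on a polynomial for an open set of starting points.

The known counterexamples for BFGS describe a different failure. In those of Dai [8], Mascarenhas [9] and Diao [10], the gradients stay away from zero along a prescribed orbit. Garijo and Jarque [11] found an attracting four-cycle of the secant method that does not consist of roots. They also showed how the secant map sends curves through one pair of distinct roots to curves through another pair, which is the local mechanism of our one-variable example. In our examples the gradients tend to zero geometrically and every cluster point is a global minimizer. We know of no earlier polynomial on which BFGS iterates behave in this way, without converging, for an open set of starting points.

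As in [8, 9], we design the iterates first and interpolate the objective afterwards. The main difficulty is stability. Steps of fixed length must land in shrinking neighbourhoods of the minimizers, while $B_k^{-1}$ amplifies errors without bound. We choose the Hessians so that the derivative of the return map has rank one. This is a form of deadbeat control by periodic output feedback, an idea studied for linear systems by Aeyels and Willems [12].

Section 2 states the algorithm. Section 3 constructs the examples (Theorems 7 and 8) and proves the matching convergence result (Theorem 9). Section 4 discusses their scope.

## THE TRUST REGION ALGORITHM

Fix $\mu,\rho\in(0,1)$, $\tau\in(0,1]$ and weights $0\le\eta_k\le\eta_{\max}<1$. At iteration $k$, choose a direction $q_k\ne0$ with

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|. \tag{5}$$

The trial radii are

$$\Delta_k=\rho^ps_k\|q_k\|,\qquad s_k=-\frac{g_k^Tq_k}{q_k^TB_kq_k},\qquad p=0,1,2,\dots \tag{6}$$

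We write the BFGS formula as

$$U(B,d,y)=B-\frac{Bdd^TB}{d^TBd}+\frac{yy^T}{d^Ty}.$$

**Algorithm 1** (Lian and Hua [4])

Input: $x_0\in\mathbb R^n$ and $B_0\succ0$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Choose $q_k$ satisfying (5).
2. For $p=0,1,\dots$, solve (2) with the radius (6), until (4) holds.
3. Set $x_{k+1}=x_k+d_k$ and $y_k=g_{k+1}-g_k$, and compute $D_{k+1}$ from (3).
4. Set $B_{k+1}=U(B_k,d_k,y_k)$ if $d_k^Ty_k>0$, and $B_{k+1}=B_k$ otherwise.

In [4] the very first trial radius is $\|g_0\|$. This agrees with (6) in both of our examples and does not affect Theorem 9.

It is useful to describe full BFGS steps without an objective function. A *state* is a triple $\xi=(x,d,B)$ with $d\ne0$ and $B\succ0$. Given a sequence of states, put $g_k=-B_kd_k$ and $y_k=g_{k+1}-g_k$. The sequence is *admissible* if

$$x_{k+1}=x_k+d_k,\qquad d_k^Ty_k>0,\qquad B_{k+1}=U(B_k,d_k,y_k).$$

Admissibility is preserved when all $B_k$ are multiplied by one positive constant. It is also preserved by invertible linear changes of variables $(x,d,B)\mapsto(Wx,Wd,W^{-T}BW^{-1})$.

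For a function $F$, one full BFGS step is the map

$$T_F(x,B)=\big(x+d,\ U(B,d,\nabla F(x+d)-\nabla F(x))\big),\qquad d=-B^{-1}\nabla F(x).$$

## CONVERGENCE ANALYSIS

The conclusion $g_k\to0$ in [4] rests on (5) and two assumptions.

**(H1)** $f$ is bounded below, and $\nabla f$ is uniformly continuous on an open convex set containing $\{x:f(x)\le f_0\}$.

**(H2)** The matrices $B_k$ are bounded.

Every coercive polynomial satisfies (H1).

**Lemma 1:** Let $f\ge0$ and $\eta_k\ge\eta>0$. Suppose that an infinite admissible sequence satisfies $g_k=\nabla f(x_k)$ and

$$f_{k+1}+d_k^TB_kd_k\le\eta^kf_0\qquad(k\ge0). \tag{7}$$

Then Steps 2–4 of Algorithm 1 with $q_k=-B_k^{-1}g_k$ generate this sequence. Every first trial is accepted and no update is skipped.

**Proof.** Here $s_k=1$, so the first trial step is $q_k=d_k$, and $\mathrm{Pred}_k=\frac12d_k^TB_kd_k$. Since $f\ge0$, (3) gives $D_k\ge\eta^kf_0$. Hence (7) implies (4). ∎

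**Lemma 2:** Let $(x,d,B)$ be a state and $d_+\ne0$. Put $S=B-Bdd^TB/d^TBd$ and $h=Bd-Sd_+$. An admissible successor $(x+d,d_+,B_+)$ exists if and only if $h^T(d+d_+)>0$, and then

$$B_+=S+\frac{hh^T}{h^T(d+d_+)},\qquad B=U\big(B_+,d,B_+(d+d_+)\big). \tag{8}$$

Conversely, if $B_+\succ0$ and $d^TB_+(d+d_+)>0$, the second formula defines an admissible predecessor.

**Proof.** A successor has $B_+=S+yy^T/d^Ty$, so $B_+d=y$. The requirement $y=Bd-B_+d_+$ therefore reads $B_+(d+d_+)=Bd$, that is,

$$\frac{y^T(d+d_+)}{d^Ty}\,y=h.$$

Since $d^Th=d^TBd>0$, this holds exactly when $y=\theta h$ with $\theta\,h^T(d+d_+)=d^TBd$. The condition $d^Ty>0$ means $\theta>0$. This proves the criterion and the first formula. The other statements follow from the identity $U(U(B,d,y),d,Bd)=B$. ∎

**Remark 1:** Lemma 2 has the following consequences.

(a) Admissible sequences $\xi_0,\dots,\xi_N$ are parametrized by $z=(B_0,x_0,\dots,x_{N+1})$ in an open set. Both $B_k$ and $g_k$ are rational functions of $B_0,x_0,\dots,x_{k+1}$, homogeneous of degree one in $B_0$.

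(b) With the points fixed, $\partial B_{k+1}/\partial B_k$ is invertible.

(c) The matrix $G_k=\partial g_k/\partial x_{k+1}$ is invertible, since $d_k$ is recovered smoothly from $g_k$ and the earlier data.

(d) The first formula in (8) is smooth at $d_+=0$, where it gives $B_+=B$.

(e) Put $B[d,\beta]=B+(\beta-1)Bdd^TB/d^TBd$. A nonzero step $d_+=rd$ is admissible exactly when $r>-1$, and then $B_+=B[d,1/(1+r)]$. Along a line, the factors $\beta$ multiply.

In Lemmas 3–6 we take $n=2$.

**Lemma 3:** Any two states $\xi$ and $\xi'$ are joined by an admissible sequence $\xi_0=\xi,\dots,\xi_{20}=\xi'$ at which the map $(d_1,\dots,d_{20})\mapsto\xi_{20}$ has surjective derivative.

**Proof.** From a state $(x,e,B)$ take the steps $(X+Z)e,\ -Xe,\ -Ye,\ re$, where $X,Z>0$ and $Y>r>0$. By Remark 1(e) they are admissible and lead to $(x+ae,\,re,\,B[e,\beta])$, where

$$a=1+Z-Y,\qquad\frac1\beta=Z\Big(1-\frac rY\Big)\Big(1+\frac1{X+Z}\Big)\Big(1+\frac YX\Big).$$

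Let $a\in\mathbb R$ and $r,\beta>0$ be given. Set $Z=Y+a-1$, with $Y$ so slightly above $\max\{r,1-a\}$ that $Z(1-r/Y)<1/\beta$. As $X$ runs over $(0,\infty)$, the last product decreases from $\infty$ to $Z(1-r/Y)$ with nonzero derivative. So a solution $X$ exists, and it is locally smooth in $(a,r,\beta)$.

Now start from $(x,d,B)$, take a small step $\epsilon u$ with $u\ne0$ and $\epsilon>0$, and follow it by four steps as above. For any $a\in\mathbb R$ and $\beta>0$, these five steps can realize the move

$$(x,d,B)\mapsto(x+d+au,\ u,\ B^\epsilon[u,\beta]),$$

where $B^\epsilon$ is the matrix after the small step. By Remark 1(d), this expression is smooth at $\epsilon=0$, and $B^0=B$.

Compose four such moves, with parameters $(a_i,u_i,\beta_i)$ and a common $\epsilon$. Write $\xi=(x,d,B)$ and $\xi'=(x',d',B')$, and first let $\epsilon=0$. Take a basis $u_1,u_2$ that is conjugate for both $B$ and $B'$, and set

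$$\beta_i=\frac{u_i^TB'u_i}{u_i^TBu_i}\ \ (i=1,2),\qquad u_3=u_1+u_2,\quad u_4=d',\quad\beta_3=\beta_4=1,\quad a_3=a_4=0.$$

For suitable $a_1,a_2$, the final state is $\xi'$. Its derivative with respect to $(a_1,a_2,u_4,\beta_1,\beta_2,\beta_3)$ is invertible. Indeed, $a_1,a_2$ move the final point along $u_1,u_2$, and $u_4$ is the final step. The parameters $\beta_1,\beta_2,\beta_3$ move the final matrix along the three independent matrices $B'u_iu_i^TB'$.

By the implicit function theorem, $\xi'$ is also reached with invertible derivative for small $\epsilon>0$. For fixed $\epsilon$, the twenty steps depend smoothly on the parameters, and the lemma follows. ∎

In an admissible sequence $\xi_0,\dots,\xi_N$, call a set of indices a *control block* if the derivative of $B_N$ with respect to the corresponding points is onto the symmetric matrices. Suppose a piece from Lemma 3 occupies the times $j,\dots,j+20$. Then $\{j+2,\dots,j+19\}$ is a control block, by Remark 1(b).

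We next linearize. Treat the entries of $z$ and of a tangent vector $\dot z=(\dot B_0,\dot x_0,\dot x_1,\dots)$ as independent indeterminates. Let $\mathbb F_j$ be the field of real rational functions of $B_0,\dot B_0$ and of $x_i,\dot x_i$ for $i\le j+1$. A *variation* is another tangent vector $\delta z$, with entries in these fields. Derivatives along $\dot z$ are marked by a dot, and derivatives along $\delta z$ by $\delta$. Define the linear forms

$$\pi_k=\det(\dot x_k,\delta x_k),\qquad\omega_k=\dot g_k^T\delta x_k-\dot x_k^T\delta g_k.$$

If $\pi_k\ne0$, a unique matrix maps $\dot x_k$ to $\dot g_k$ and $\delta x_k$ to $\delta g_k$. It is symmetric exactly when $\omega_k=0$.

**Lemma 4:** Let $l=j+82$ and $j+2\le i\le l-1$. Consider variations whose only nonzero entries are among $\delta x_{j+2},\dots,\delta x_{l-1}$. On this space, the forms

$$\omega_{j+1},\dots,\omega_{l-1},\qquad\pi_i,\qquad\text{the three entries of }\delta B_l$$

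are linearly independent over $\mathbb F_l$.

**Proof.** First let $i\ge j+3$. In this case we use only $l\ge j+81$. It suffices to prove independence for one real choice of $(z,\dot z)$.

By Lemma 3, choose an admissible $z$ with four disjoint control blocks in $\{j+3,\dots,l-1\}$. Three of them avoid $i$. Each has surjective derivative, so we can select from them, one after another, indices $k_1,k_2,k_3$ and vectors $e_1,e_2,e_3$ such that the matrices $(\partial B_l/\partial x_{k_a})e_a$ are independent.

Choose nonzero vectors $u_j,\dots,u_l$ with $G_{k_a}u_{k_a}\perp e_a$. After a small perturbation of the $u_k$ and $e_a$, we may also assume that

$$\det\big(G_{j+1}^Tu_j,\ G_{j+2}u_{j+2}\big)\ne0,\qquad(G_iu_i)^Tu_{i-1}\ne0. \tag{9}$$

Set $\dot x_{k+1}=R^{k-j}u_k$ for $j\le k\le l$, and set the other entries of $\dot z$ to zero. Then $\dot g_k=R^{k-j}(G_ku_k+O(1/R))$. After rescaling, the forms $\omega_k$ and $\pi_i$ converge as $R\to\infty$ to

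$$u_j^TG_{j+1}\delta x_{j+2},\qquad(G_ku_k)^T\delta x_k\quad(j+2\le k<l),\qquad\det(u_{i-1},\delta x_i).$$

These are independent by (9). Their common kernel contains the three variations $\delta x_{k_a}=e_a$, on whose span $\delta B_l$ has rank three. So the full list is independent in the limit, and hence for large $R$.

Now let $i=j+2$. The forms $\omega_{j+1}=-\dot x_{j+1}^TG_{j+1}\delta x_{j+2}$ and $\pi_{j+2}$ are independent, and their common kernel is $\delta x_{j+2}=0$. On that kernel, the remaining forms are independent by the first case with $j+1$ in place of $j$. ∎

The next lemma supplies the Hessians. Whenever we need only some symmetric matrix that maps $a\ne0$ to $b$, we use

$$\frac{ba^T+ab^T}{a^Ta}-\frac{(a^Tb)\,aa^T}{(a^Ta)^2}. \tag{10}$$

**Lemma 5:** There exist $N\le336$ and symmetric matrices $A_0,\dots,A_N$ over $\mathbb F_N$ such that $A_k\dot x_k=\dot g_k$ for all $k$, and

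$$\delta g_k=A_k\delta x_k\ \ (0\le k\le N)\quad\Longrightarrow\quad\delta\xi_N\text{ is a multiple of }\dot\xi_N. \tag{11}$$

**Proof.** Take $A_0$ from (10). Suppose that $A_0,\dots,A_j$ have been chosen over $\mathbb F_j$. Let $V_j$ be the space of values $\delta\xi_j$ of variations with $\delta g_k=A_k\delta x_k$ for $k\le j$. Then $\dot\xi_j\in V_j$ and $\dim V_0=5$. Once further matrices are chosen, each such variation continues uniquely. This gives a linear map of $V_j$ onto $V_l$ that sends $\dot\xi_j$ to $\dot\xi_l$.

Suppose $\dim V_j>1$, and take such a variation over $\mathbb F_j$ with $\delta\xi_j$ not a multiple of $\dot\xi_j$. We choose at most 84 further matrices so that it becomes a multiple of $\dot\xi_l$. Then $\dim V_l<\dim V_j$, so at most four rounds prove the lemma. Note that $\delta\xi_j$ already determines $\delta x_{j+1}$.

*Case 1: $\pi_{j+1}\ne0$.* Put $l=j+82$ and $\delta x_l=\delta x_{l+1}=0$. By Lemma 4, the equations

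$$\omega_{j+1}=\dots=\omega_{l-1}=0,\qquad\delta B_l=0$$

in the unknowns $\delta x_{j+2},\dots,\delta x_{l-1}$ define a nonempty affine space. On it, none of $\pi_{j+2},\dots,\pi_{l-1}$ is constant. Since $\mathbb F_l$ is infinite, some solution makes all of them nonzero.

For $j<k<l$, define $A_k$ by $A_k\dot x_k=\dot g_k$ and $A_k\delta x_k=\delta g_k$. These matrices are symmetric because $\omega_k=0$. Take $A_l$ from (10). The continued variation has $\delta\xi_l=0$.

*Case 2: $\pi_{j+1}=0$.* Subtract an $\mathbb F_j$-multiple of $\dot z$ so that $\delta x_{j+1}=0$, and take $A_{j+1}$ from (10). Then $\delta g_{j+1}=0$. By Remark 1(c), this equation determines $\delta x_{j+2}$, and the result does not involve the indeterminates $\dot x_{j+2}$. Hence either $\pi_{j+2}\ne0$, and Case 1 applies at time $j+1$, or $\delta x_{j+2}=0$.

In the latter event, repeat the argument. Either Case 1 applies at time $j+2$, or

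$$\delta x_{j+1}=\delta x_{j+2}=\delta x_{j+3}=0,\qquad\delta g_{j+1}=\delta g_{j+2}=0.$$

In this last situation, differentiate $B_{j+2}d_{j+1}=g_{j+2}-g_{j+1}$ and $B_{j+2}d_{j+2}=-g_{j+2}$. The vectors $d_{j+1},d_{j+2}$ are independent over the field, so $\delta B_{j+2}=0$. Thus $\delta\xi_{j+2}=0$. ∎

**Remark 2:** Statement (11) says that the linear map $(\delta x_0,\delta B_0)\mapsto\delta\xi_N$ equals $\dot\xi_N$ times a row of rational functions. Let the polynomial $Q(z,\dot z)\ne0$ be a common denominator of this row and of the $A_k$. Then Lemma 5 holds at every real $(z,\dot z)$ with $z$ admissible and $Q(z,\dot z)\ne0$. We fix $Q$ and put $K=\max\{1,3\deg Q\}$.

**Lemma 6:** Let $\eta\in(0,1)$ and $L=400$. There exist an integer $m\ge5$, distinct points $P_{-1},P_0,\dots,P_{L-1}$, a function $F$ analytic near these points, and curves

$$\zeta_k(t)=\big(x_k(t),\,t^m\hat B_k(t)\big),\qquad-1\le k\le L,$$

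with the following properties. Here $P_L=P_0$, $\lambda=\eta^{L/m}$, and $t>0$ is small.

(i) We have $\nabla F(x_k(t))=t^m\hat g_k(t)$, and $x_k,\hat B_k,\hat g_k$ are analytic at $0$. Moreover $x_k(0)=P_k$, $x_k'(0)\ne0$ and $\hat B_k(0)\succ0$. For $k<L$,
$$(P_{k+1}-P_k)^T(\hat g_{k+1}(0)-\hat g_k(0))>0.$$

(ii) $T_F(\zeta_k(t))=\zeta_{k+1}(t)$ for $k<L$, and $\zeta_L(t)=\zeta_0(\lambda t)$.

(iii) The derivative of $T_F^L$ at $\zeta_0(t)$ has its range in the line spanned by $\zeta_0'(\lambda t)$.

(iv) $F(P_{-1})=1$. For $0\le k<L$, we have $F(x_k(t))=O(t^{m+1})$, and $F(x)\ge c\|x-P_k\|^{m+1}$ near $P_k$, with $c>0$.

**Proof.** *The limiting cycle.* Put $\kappa=\eta^L$. Join twenty pieces from Lemma 3 into an admissible sequence from some state $(P_0,d,I)$ to $(P_0,d,\kappa I)$. Call its points $P_k$ and its gradients $\bar g_k$. All $\bar g_k$ are nonzero.

If $P_i=P_j$ with $0\le i<j<L$, then $j\ge2$. Move $P_j$ slightly, and restore $B_L=\kappa I$ using a control block that contains neither index. Small changes preserve admissibility, the control blocks, and the distinctness of pairs already separated. So we may assume that $P_0,\dots,P_{L-1}$ are distinct.

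Choose $a>0$ so that $P_{-1}=P_0-ad$ is a further distinct point. Lemma 2 extends the sequence backwards to it.

*The curves.* Let $M=\partial B_L/\partial B_0$ along this cycle. Choose an odd $m>2K+1$ such that $\kappa\lambda=\kappa^{1+1/m}$ is not an eigenvalue of $M$. We seek analytic curves

$$x_k(t)=P_k+t\bar g_k+O(t^2)\quad(0\le k<L),\qquad\hat B_0(t)=I+tH+O(t^2).$$

Set $x_L(t)=x_0(\lambda t)$ and $x_{L+1}(t)=x_1(\lambda t)$. By Remark 1(a), these data determine an admissible sequence with matrices $\hat B_k(t)$ and gradients $\hat g_k(t)$. We require

$$\hat B_L(t)=\kappa\hat B_0(\lambda t). \tag{12}$$

At first order in $t$, (12) is a linear equation for $H$ with the invertible operator $M-\kappa\lambda\,\mathrm{Id}$. We take its solution.

Choose $z(t)=(\hat B_0(t),x_0(t),\dots,x_{N+1}(t))$ to be a cubic polynomial with these constant and linear terms, and put

$$\dot z(t)=\big(t\hat B_0'+m\hat B_0,\ tx_0',\dots,tx_{N+1}'\big).$$

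The quadratic and cubic coefficients can give $(z(1),\dot z(1))$ any value. Choose them so that $Q(z(1),\dot z(1))\ne0$. Then $Q(z(t),\dot z(t))$ is a nonzero polynomial of degree at most $K$. It therefore vanishes to order at most $K$ at $0$, and it is nonzero for small $t>0$.

For $N+1<k<L$, start with $x_k(t)=P_k+t\bar g_k$. Then (12) holds up to $O(t^2)$. The last control block, $\{382,\dots,399\}$, lies in this range of indices. By the analytic implicit function theorem, an $O(t^2)$ correction of its points makes (12) exact.

Finally put $x_{-1}(t)=P_{-1}+t\bar g_{-1}$, and extend the sequence backwards by Lemma 2.

*The function.* Put $g_k(t)=t^m\hat g_k(t)$. For $0\le k\le N$, let

$$\mathcal A_k(t)=t^mA_k(z(t),\dot z(t)).$$

By homogeneity, $\dot g_k=t\hat g_k'+m\hat g_k$, so $\mathcal A_kx_k'=g_k'$. For the other $k<L$, obtain a symmetric $\mathcal A_k$ with this property from (10). In all cases $\mathcal A_k$ is analytic at $0$ and is $O(|t|^{m-K})$.

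Near $P_k$, use the coordinates $x=x_k(t)+ve_k$, where $e_k\perp\bar g_k$ is a fixed unit vector. Define

$$F(x)=\int_0^tg_k(r)^Tx_k'(r)\,dr+v\,e_k^Tg_k(t)+\tfrac12v^2e_k^T\mathcal A_k(t)e_k+v^4, \tag{13}$$

and add the constant $1$ when $k=-1$. On $v=0$ we have $\nabla F=g_k$, and hence $\nabla^2F\,x_k'=g_k'$. We also have $e_k^T\nabla^2F\,e_k=e_k^T\mathcal A_ke_k$ there. Thus $\nabla^2F=\mathcal A_k$ on the curve.

Properties (i) and (ii) now follow from admissibility, (12) and $\lambda^m=\kappa$.

For (iii), fix $t$ and divide $F$ and all matrices by the constant $t^m$. The orbit becomes $z(t)$, its Hessians become $A_k(z(t),\dot z(t))$, and the tangent to the family of orbits becomes $\dot z(t)/t$. By Remark 2, the derivative of $T_F^N$ has its range in the span of $\zeta_N'(t)$. The remaining steps send this vector to $\lambda\zeta_0'(\lambda t)$.

For (iv), put $\Phi=t^{m+1}+v^4$, and recall that $m+1$ is even. The integral in (13) equals $\|\bar g_k\|^2t^{m+1}(1+O(t))/(m+1)$. The next two terms are

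$$O\big(\Phi^{1/4+m/(m+1)}\big)\quad\text{and}\quad O\big(\Phi^{1/2+(m-K)/(m+1)}\big).$$

Both exponents exceed $1$, because $m>2K+1\ge3$. So $F$ is at least a positive multiple of $\Phi$ near $P_k$, which gives (iv). ∎

**Theorem 7:** Let $\eta\in(0,1)$. There exist a coercive polynomial $f\ge0$ on $\mathbb R^2$ with exactly 400 zeros, a nonempty open set $\mathcal X\subset\mathbb R^2$, and constants $\tau,c,C>0$ with the following property. Run Algorithm 1 from any $x_0\in\mathcal X$, with $B_0=I$, $q_k=-B_k^{-1}g_k$, any $\mu,\rho\in(0,1)$, and any weights $\eta_k\ge\eta$. Then:

(a) (H1), (H2) and (5) hold, every first trial is accepted, and no update is skipped.

(b) $c\eta^kI\preceq B_k\preceq C\eta^kI$ and $f_k+\|g_k\|\le C\eta^k$ for all $k$.

(c) The cluster points of $\{x_k\}$ are the 400 global minimizers of $f$.

**Proof.** Take the objects of Lemma 6, and put

$$\sigma=6mL,\qquad\nu=2\sigma+2,\qquad J=\nu+\sigma+2.$$

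*The polynomial.* Let $\tilde f$ be a polynomial that agrees with $F$ through order $J$ at each $P_k$. Choose an integer $J'$ with $2J'>\max\{J,\deg\tilde f\}$, and set

$$f(x)=\tilde f(x)+\Lambda\prod_{k=-1}^{L-1}\|x-P_k\|^{2J'}.$$

By (iv), $\tilde f$ is positive near $P_{-1}$ and in punctured neighbourhoods of the other points. Outside these neighbourhoods, the ratio of $|\tilde f|$ to the product is bounded and tends to zero at infinity. For large $\Lambda$, therefore, $f$ is coercive and nonnegative, and its zeros are $P_0,\dots,P_{L-1}$. Near each $P_k$ we have $\nabla f-\nabla F=O(\|x-P_k\|^J)$.

*One step.* Suppose $\|(x,B)-\zeta_k(t)\|\le t^{3m}$. Then $t^{-m}B$ and $t^{-m}\nabla F(x)$ are within $O(t^{2m})$ of $\hat B_k(t)$ and $\hat g_k(t)$. The next point is thus $x_{k+1}(t)+O(t^{2m})$, and its gradient divided by $t^m$ is $\hat g_{k+1}(t)+O(t^m)$. The same holds with $f$ in place of $F$.

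By (i), the curvature condition holds, and all denominators in these scaled variables stay away from zero. On this ball, the chain rule gives

$$\|DT_F\|+\|D^2T_F\|=O(t^{-3m}),\qquad\|T_f-T_F\|=O(t^{J-3m}). \tag{14}$$

*One period.* Let $\|h\|<t^\nu$. By (14), the first $L$ images of $\zeta_0(t)+h$ under either map stay within $O(t^{\nu-3mL})$ of the corresponding $\zeta_k(t)$. So (14) applies at every step. It follows that the first two derivatives of $T_F^L$ are $O(t^{-\sigma})$, and that $T_f^L-T_F^L=O(t^{J-\sigma})$.

By (ii), (iii) and $\zeta_0'(0)\ne0$, there is a number $\theta=O(t^{\nu-\sigma})$ with

$$
\begin{aligned}
T_f^L(\zeta_0(t)+h)&=\zeta_0(\lambda t)+\theta\,\zeta_0'(\lambda t)+O(t^{2\nu-\sigma})+O(t^{J-\sigma})\\
&=\zeta_0(\lambda t+\theta)+O(t^{\nu+2}).
\end{aligned}
$$

The second line uses $\theta^2=O(t^{\nu+2})$. For all small $t$, the image therefore has the form

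$$\zeta_0(t_+)+h_+,\qquad t_+=\lambda t+O(t^2),\qquad\|h_+\|<t_+^\nu.$$

The argument can now be repeated indefinitely. After $i$ periods the parameter $t_i$ lies between $\frac12\lambda^it$ and $2\lambda^it$, provided that the initial $t$ is small. At time $k=iL+r$, with $0\le r<L$, we have

$$x_k=P_r+O(t_i),\quad B_k=t_i^m\big(\hat B_r(0)+O(t_i)\big),\quad g_k=O(t_i^m),\quad f_k=O(t_i^{m+1}). \tag{15}$$

Here $t_i^m$ is comparable to $t^m\eta^k$, and all constants are independent of $t$ and $h$.

*The start.* By (14), $T_f(\zeta_{-1}(t))$ lies in the open ball of radius $t^\nu$ about $\zeta_0(t)$. Hence so does the image of a small neighbourhood of $\zeta_{-1}(t)$. Start in that neighbourhood, and renumber the iterates so that the start has index $0$.

Then $f_0\ge\frac12$, while $f_{k+1}+d_k^TB_kd_k=O(t^m\eta^k)$ by (15) and the form of $\zeta_{-1}(t)$. Fix $t$ so small that (7) holds.

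Finally, make the linear change of variables that turns $t^m\hat B_{-1}(t)$ into $I$. It preserves admissibility and (7). Our open set of initial pairs $(x_0,B_0)$ now meets the slice $B_0=I$ in a nonempty open set $\mathcal X$.

Statements (b) and (c) follow from (15). By (b), the matrices are bounded and (5) holds with $\tau=c/C$. Lemma 1 completes the proof of (a). ∎

In one variable, the first radius in (6) is $|g_k|/B_k$ for every descent direction $q_k$. The next example therefore covers all direction rules. It is explicit, and its minimizers are nondegenerate.

**Theorem 8:** Let $\eta\in(0,1)$, and let $w\in(0,1)$ solve $1-w^2=4\eta^2w$. For all sufficiently large $\Lambda$, the polynomial

$$f(x)=\Lambda(x^2-1)^2(x^2-w^2)^2$$

has a starting point $x_0$ with the following property. Algorithm 1 with $B_0=1$, any $\mu,\rho,q_k$ and any weights $\eta_k\ge\eta$ satisfies (a) and (b) of Theorem 7 for some $c,C>0$, and its cluster points are $\pm1$ and $\pm w$.

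**Proof.** Dividing by $\Lambda$, we may work with $f=(x^2-1)^2(x^2-w^2)^2$ and $B_0=\epsilon=1/\Lambda$. Let $P_0=0$, and let $P_1,P_2,\dots$ repeat the pattern $1,w,-1,-w$. All these points are nondegenerate critical points of $f$.

By Remark 1(e), admissible sequences in one variable are those with

$$B_{k+1}=B_k\frac{d_k}{d_k+d_{k+1}}>0. \tag{16}$$

For $x_k=P_k$, the first ratio in (16) is $1/w$. The later ratios alternate between $(1-w)/2$ and $(1+w)/(2w)$, whose product is $\eta^2$.

Fix a small $r>0$, and let $\mathcal K=\prod_{k\ge0}[P_k-r\eta^k,\,P_k+r\eta^k]$. For $x\in\mathcal K$, put $d_k=x_{k+1}-x_k$ and define $B_k$ by (16). The $k$-th ratio changes by a factor $1+O(r\eta^k)$. Hence

$$c\epsilon\eta^k\le B_k\le C\epsilon\eta^k,$$

with constants independent of $x$ and $\epsilon$.

Let $\Theta(x)_k$ be the solution $u$ near $P_k$ of $f'(u)=-B_kd_k$. Then $\Theta(x)_k-P_k=O(\epsilon\eta^k)$, so $\Theta$ maps $\mathcal K$ into itself for small $\epsilon$. Each coordinate of $\Theta$ depends continuously on finitely many coordinates of $x$. The set $\mathcal K$ is convex and compact in the product topology, so the Schauder–Tychonoff theorem gives a fixed point.

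The fixed point is an admissible sequence with $g_k=f'(x_k)$ and $x_k-P_k=O(\epsilon\eta^k)$. It has $f_0\ge w^4/2$ and $f_{k+1}+B_kd_k^2=O(\epsilon\eta^k)$. Thus (7) holds for small $\epsilon$, and Lemma 1 gives the result. ∎

Put $\alpha_k=\|d_k\|/\|g_k\|$. In both examples, $\alpha_k$ is comparable to $\eta^{-k}$. We now show that no smaller uniform growth rate permits this failure.

We use the KL property in the following form [13, Lemma 6]. Suppose that a $C^1$ KL function $f$ equals $f_*$ on a compact set $\Omega$. Then there exist $\varepsilon>0$ and a continuous concave function $\varphi$ on $[0,\varepsilon)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varepsilon)$, such that

$$\varphi'(f(x)-f_*)\,\|\nabla f(x)\|\ge1 \tag{17}$$

whenever $x$ is near $\Omega$ and $f_*<f(x)<f_*+\varepsilon$. The idea of splitting the indices by comparing $f_k$ with the reference values comes from [6].

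**Theorem 9:** Let $f$ be a $C^1$ KL function, and let Algorithm 1 generate a bounded infinite sequence with (5) in force. Suppose that there are constants $C,\Gamma\ge1$ with

$$\alpha_k\le C\,\Gamma^{k-j}\alpha_j\quad(j\le k),\qquad\Gamma\eta_{\max}<1. \tag{18}$$

Then $\sum_k\|d_k\|<\infty$, so $\{x_k\}$ converges. For every $\eta_{\max}\in(0,1)$, the conclusion fails on a polynomial if $\Gamma\eta_{\max}=1$ is allowed.

**Proof.** Testing (2) with $d=\rho^ps_kq_k$ gives $\mathrm{Pred}_k\ge\frac\tau2\|g_k\|\Delta_k$. With $c=(1-\eta_{\max})\mu\tau/2$, we obtain

$$D_k-D_{k+1}=(1-\eta_{k+1})(D_k-f_{k+1})\ge c\|g_k\|\|d_k\|>0. \tag{19}$$

Also $f_k\le D_k$. Hence $D_k$ decreases to a finite limit $f_*$, and (19) gives $f_k\to f_*$. Put $E_k=D_k-f_*>0$. Taking for $\Omega$ the set of cluster points, we have (17) at $x_k$ for all large $k$ with $f_k>f_*$. We consider only large indices.

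Choose $\delta\in(0,1)$ so that $\gamma=\eta_{\max}/(1-\delta)$ satisfies $\Gamma\gamma<1$. Call $k$ *ordinary* if $f_k-f_*\ge\delta E_k$, and *exceptional* otherwise. The numbers $\ell_k=\varphi(\delta E_k)-\varphi(\delta E_{k+1})$ are summable. For ordinary $j$, concavity, (17) and (19) give

$$\ell_j\ge\delta\,\frac{E_j-E_{j+1}}{\|g_j\|}\ge c\delta\|d_j\|. \tag{20}$$

So the ordinary steps have finite total length.

For exceptional $k$, (3) gives $E_k\le\eta_{\max}E_{k-1}+\delta E_k$, that is, $E_k\le\gamma E_{k-1}$. If $j+1,\dots,k$ are all exceptional, then (18) and (19) yield

$$c\|d_k\|^2\le\alpha_kE_k\le C(\Gamma\gamma)^{k-j}\alpha_jE_j.$$

A run of exceptional steps following $j$ therefore has total length $O(\sqrt{\alpha_jE_j})$. If some run is infinite, this proves the claim.

Otherwise, every late maximal run follows an ordinary index $j$, and $E_{j+1}\le\gamma E_j$. By (20),

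$$\alpha_jE_j\le\frac{\|d_j\|}{1-\gamma}\cdot\frac{E_j-E_{j+1}}{\|g_j\|}\le\frac{\ell_j^2}{c\delta^2(1-\gamma)}.$$

The run thus has length $O(\ell_j)$, and these lengths are summable.

For the last statement, take $\eta_k=\eta=\eta_{\max}$ in Theorem 7 or Theorem 8. By part (b), the first inequality in (18) holds with $\Gamma=1/\eta$. ∎

**Remark 3:** If $\eta_{\max}=0$, every index is ordinary and (18) is not needed. This is the argument of [5]. So, under (5), the monotone algorithm converges on both of our polynomials from every starting point.

## CONCLUDING REMARKS

The conclusion $g_k\to0$ of [4] cannot be strengthened to convergence of the iterates, or even to $d_k\to0$. This remains true for coercive polynomials, for uniformly well-conditioned BFGS matrices, and after any null set of starting points is discarded. By (7), the same orbits pass the averaged Armijo test $f_{k+1}\le D_k+c_1g_k^Td_k$ for every $c_1\in(0,1)$. They are therefore also examples for backtracking BFGS with that test and unit first trial.

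The proof of Theorem 9 also applies to radii smaller than (6). Capping the radius at $\Gamma\alpha_{k-1}\|g_k\|$, with $1\le\Gamma<1/\eta_{\max}$, enforces (18) and so makes bounded iterates converge on KL functions.

The open-set example uses $q_k=-B_k^{-1}g_k$, a value of $\tau$ that depends on $\eta$, and a polynomial of high degree with degenerate minimizers. We have not determined whether an open set of failures can occur for $q_k=-g_k$, or for a polynomial whose minimizers are all nondegenerate.

## REFERENCES

1. Shi, Z. J., & Guo, J. H. (2008). A new trust region method for unconstrained optimization. *Journal of Computational and Applied Mathematics*, 213:509-520.
2. Gu, N. Z., & Mo, J. T. (2008). Incorporating nonmonotone strategies into the trust region method for unconstrained optimization. *Computers & Mathematics with Applications*, 55(9):2158-2172.
3. Zhang, H., & Hager, W. W. (2004). A nonmonotone line search technique and its application to unconstrained optimization. *SIAM Journal on Optimization*, 14(4):1043-1056.
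4. Lian, S., & Hua, Q. An adjustable algorithm based on non-monotone strategy for optimization problems. *Scholars Bulletin*.
5. Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531-547.
6. Qian, Y., Tao, T., Pan, S., & Qi, H. (2024). Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems. arXiv:2406.05740.
7. Kanzow, C., & Lehmann, L. (2024). Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376.
8. Dai, Y. H. (2013). A perfect example for the BFGS method. *Mathematical Programming*, 138:501-530.
9. Mascarenhas, W. F. (2014). The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, 147:253-276.
10. Diao, R. (2026). Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.
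11. Garijo, A., & Jarque, X. (2019). Global dynamics of the real secant method. arXiv:1812.10954.
12. Aeyels, D., & Willems, J. L. (1992). Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica*, 28(6):1159-1168.
13. Bolte, J., Sabach, S., & Teboulle, M. (2014). Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146:459-494.
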